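# Retaining True Signals Can Hurt: Exact Phase Transitions for the Marginally Weighted Lasso in Gaussian Designs

Claude

*Autonomous unpublished manuscript*

*Abstract:* Regularization after retention removes the $\ell_1$ penalty from predictors that are strongly correlated with the response. We ask whether this can do harm even when the retained predictors are true signals. For noiseless regression with any nonsingular Gaussian design, we locate the recovery transition of weighted $\ell_1$ minimization when the weights come from marginal correlations in the same data. The transition has an explicit form when the predictors are independent, the sample size and sparsity are proportional to the dimension, and the noise-to-signal ratio vanishes.

In that regime, reusing the data can reverse the effect of the weights. If the signal magnitudes have a bounded limiting distribution, then at every sparsity level, retention above a sufficiently high threshold fails at some sample sizes where the Lasso succeeds. This remains true if an oracle removes every falsely retained variable. Doubling the penalty on the high-scoring variables instead improves on the Lasso. We also determine exactly when some decreasing weighting improves on it.

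## 1. Introduction

Many high dimensional regression methods use marginal correlations to decide how heavily each coefficient should be penalized. Sure independence screening (Fan and Lv, 2008) discards the predictors with small correlations. The adaptive Lasso (Zou, 2006; Huang et al., 2008) makes the penalty a decreasing function of the correlation. Regularization after retention (RAR), due to Weng, Feng and Qiao (2019), leaves the predictors with large correlations unpenalized.

The analysis of RAR rests on a natural principle. If the threshold is high enough that only signals are retained, then each retained variable weakens the sufficient condition for recovery. The only apparent danger is a false retention. However, the retention set and the final fit use the same design matrix. Does a correct retention still help when it was selected from the data being fitted?

Answering this requires an exact threshold, since sufficient conditions cannot show that one method is worse than another. For the Lasso the threshold is known (Donoho and Tanner, 2009; Stojnic, 2009; Amelunxen et al., 2014). It is also known for weights that are *independent of the design* (Tanaka and Raymond, 2010; Khajehnejad et al., 2011; Stojnic, 2016; Díaz et al., 2018). In that theory, removing the penalty from true signals always helps.

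Less is known when the weights depend on the design. The closest result is that of Khajehnejad et al. (2015), who showed that reweighting after a first $\ell_1$ fit strictly improves the threshold for certain continuous amplitude distributions. They do not identify the new threshold, and signals of equal magnitude are not covered.

In this paper, we obtain the exact transition for marginal weights. To our knowledge, it is the first for weights computed from the data being fitted. Reusing the data shifts the subdifferential of the penalty by a multiple of $X^TY$. For independent predictors and proportional growth, the shift introduces one correlation parameter into the classical formula. This parameter can outweigh the entire benefit of retention, through a form of the winner's curse. The proofs combine Gaussian conditioning, as in Bolthausen (2014) and Bayati and Montanari (2011), with conic geometry. Celentano (2024) applied a comparison inequality after such conditioning in a different problem.

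Section 2 gives the model and the known thresholds. Section 3 states the results, Section 4 evaluates one of the formulas, and Section 5 discusses their scope. The proofs follow Section 5.

## 2. Model Setup and Known Thresholds

### 2.1. Model Setup and Notation

Let $Y=X\beta+\varepsilon$. The $n$ rows of $X$ are independent $N(0,\Sigma)$ vectors in $\mathbb R^p$, with $\Sigma$ nonsingular and $2\le n<p$. The error $\varepsilon\sim N(0,\sigma^2I)$ is independent of $X$. The fixed vector $\beta\ne0$ has support $S$ of size $s$. We call the variables in $S$ signals and the others noises.

We write $\|\cdot\|$ for the Euclidean or operator norm, $\phi$ and $\bar\Phi$ for the standard normal density and upper tail, and $E(U;A)$ for $E(U1_A)$. The vector of *marginal scores* is
$$g=X^TY/\|Y\|.$$
Given weights $w_j\ge0$, let $f(b)=\sum_jw_j|b_j|$ and
$$\hat\beta(\lambda)\in\arg\min_b\ \{(2n)^{-1}\|Y-Xb\|^2+\lambda f(b)\},\qquad\lambda>0.\tag{2.1}$$
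Let $\hat\beta(0)$ minimize $f(b)$ subject to $Xb=Y$. The subdifferential of $f$ at $\beta$ is
$$\partial f=\{y:\ y_j=w_j\,\mathrm{sign}(\beta_j)\text{ for }j\in S,\ \ |y_j|\le w_j\text{ for }j\notin S\}.$$

Theorem 1 is a finite sample result. All other results assume the following conditions as $p\to\infty$.

*Condition 1.* $\Sigma=I$, $n/p\to\delta\in(0,1)$ and $s/p\to\alpha\in(0,1)$.

*Condition 2.* The empirical distribution of $\{\sqrt s\,|\beta_j|/\|\beta\|:j\in S\}$ converges weakly to the law of a variable $B>0$ with $EB^2=1$.

*Condition 3.* $\sigma/\|\beta\|\to0$. The value $\sigma=0$ is allowed.

*Condition 4.* $w_j=w(|g_j|)$, where $w\ge0$ is bounded, almost everywhere continuous, and not almost everywhere zero.

Our main example is
$$w_{\gamma,\omega}(x)=1\ \text{ for }x\le\gamma,\qquad w_{\gamma,\omega}(x)=\omega\ \text{ for }x>\gamma,$$
with $\gamma>0$. RAR is the case $\omega=0$. Weng et al. (2019) threshold the marginal regression coefficients $\hat\beta^M_j$. All our asymptotic results also hold with $n\hat\beta_j^M/\|Y\|$ in place of $g_j$.

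We say that the estimator *succeeds* if, for some constant $C$ and with probability tending to one, every minimizer satisfies
$$\|\hat\beta(\lambda)-\beta\|\le C\{\sqrt n\lambda+\sigma^2/(\sqrt n\lambda)\}\quad\text{for all }\lambda>0,\tag{2.2}$$
and also $\hat\beta(0)=\beta$ if $\sigma=0$. For $\sigma>0$, the error at $\lambda=\sigma/\sqrt n$ is then $O(\sigma)$. Hence thresholding the estimate gives sign consistency when $\sigma=o(\min_{j\in S}|\beta_j|)$.

The estimator *fails* if, for some $c>0$ and with probability tending to one, every minimizer at every $\lambda\ge0$ is zero or has the wrong sign on at least $cs$ signals.

### 2.2. Lasso in Random Design

For a standard normal $Z$, put $\psi_k(u)=E(|Z|-u)_+^k$ and
$$J_L(u)=\alpha(1+u^2)+(1-\alpha)\psi_2(u),\qquad\delta_L=\min_{u\ge0}J_L(u).$$
The Lasso succeeds for $\delta>\delta_L$ and fails for $\delta<\delta_L$. This is the Donoho–Tanner transition.

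The function $J_L$ is strictly convex, and we denote its minimizer by $\tau>0$. Stationarity, together with $\psi_1(u)=2\{\phi(u)-u\bar\Phi(u)\}$ and $\psi_2(u)+u\psi_1(u)=2\bar\Phi(u)$, gives
$$\alpha\tau=(1-\alpha)\psi_1(\tau),\qquad\frac{\delta_L}{\alpha}=1+\tau^2+\frac{\tau\psi_2(\tau)}{\psi_1(\tau)}=\frac{2\phi(\tau)}{\psi_1(\tau)}.\tag{2.3}$$

### 2.3. Weights from an Independent Sample

Put $\mu=(\delta/\alpha)^{1/2}$ and $M=\mu B$. Let $Z$ and $\xi$ be jointly normal, standard, and independent of $B$, with correlation $\rho$. In the limit, the score of a noise has the law of $\xi$. The score of a signal, multiplied by its sign, has the law of $M+\xi$. Define
$$J(u,\rho)=\alpha E\{Z-uw(|M+\xi|)\}^2+(1-\alpha)E\{|Z|-uw(|\xi|)\}_+^2.\tag{2.4}$$

**Proposition 1.** *Assume Conditions 1–4, except that the scores are computed from an independent copy of $(X,Y)$. Let $\Psi^0=\min_{u\ge0}J(u,0)$. The estimator succeeds if $\Psi^0<\delta$ and fails if $\Psi^0>\delta$.*

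This is the known formula for independent weights (Amelunxen et al., 2014; Díaz et al., 2018), restated in our terms.

## 3. Theory

### 3.1. The Transition Given the Marginal Scores

We begin with the noiseless problem and an arbitrary covariance matrix.

**Theorem 1.** *Let $\sigma=0$, and let the weights be any measurable function of $(Y,g)$. Define*
$$K=\Sigma^{-1/2}\Big(\partial f-\frac{f(\beta)}{\|Y\|}\,g\Big),\qquad d=E_{\mathbf Z}\min_{t\ge0}\mathrm{dist}^2(\mathbf Z,tK),$$
*where the expectation is over an independent $\mathbf Z\sim N(0,I_p)$. Put $x=|n-d|$ and $\eta=4\exp[-x^2/\{8(d+x)\}]$. Conditionally on $(Y,g)$, the probability that $\beta$ is the unique solution at $\lambda=0$ is at least $1-\eta$ if $n>d$, and at most $\eta$ if $n<d$.*

For weights independent of $X$, the classical theory gives this statement without the multiple of $g$. That shift therefore accounts for the whole effect of reusing the data. The bound does not involve $p$, so it also applies in ultrahigh dimension.

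### 3.2. Asymptotics of the Transition

Under Conditions 1–4 the quantity $d$ can be evaluated. Let
$$\kappa=\frac{E\{Mw(|M+\xi|)\}}{\mu^2}>0,\qquad\Psi=\min_{0\le u\le1/\kappa}J(u,\kappa u).\tag{3.1}$$

**Theorem 2.** *Under Conditions 1–4, the estimator succeeds if $\Psi<\delta$ and fails if $\Psi>\delta$. The result remains true if a second function satisfying Condition 4 is used on $S^c$ and is substituted in the second term of (2.4).*

Compared with Proposition 1, the correlation $0$ has become $\kappa u$. For $w\equiv1$ the correlation has no effect, and we recover the Lasso transition. The second sentence of the theorem allows us to study an oracle that corrects false retentions.

We say that a weighting *helps* if $\Psi<\delta_L$ when $\delta=\delta_L$, and *hurts* if $\Psi>\delta_L$ when $\delta=\delta_L$. For an independent sample we use $\Psi^0$ instead. Both quantities are continuous in $\delta$. A weighting that helps therefore succeeds on an interval of values of $\delta$ where the Lasso fails. One that hurts fails on an interval where the Lasso succeeds.

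### 3.3. The Price of Reusing the Data

**Theorem 3.** *If $w$ is nonincreasing and not almost everywhere constant, then $\Psi>\Psi^0$ for all $\alpha$, $\delta$ and $B$.*

Thus the formula for independent weights is too optimistic for every such rule. To see how far off it can be, let
$$q=P(|M+\xi|>\gamma),\qquad\bar\xi=E\big(\xi\ \big|\ |M+\xi|>\gamma\big).$$
Here $q$ is the fraction of signals retained. The quantity $\bar\xi$ is the average amount by which their scores exceed their means.

By *clean retention* we mean RAR with all falsely retained variables removed by an oracle. It uses $w_{\gamma,0}$ on $S$ and the weight $1$ on $S^c$, so its retention set is contained in $S$.

**Corollary 1.** *For clean retention,*
$$J(u,\kappa u)=\alpha+\alpha u^2\{(1-q)+q\cdot2\kappa\bar\xi\}+(1-\alpha)\psi_2(u).\tag{3.2}$$
*It helps if $2\kappa\bar\xi<1$ and hurts if $2\kappa\bar\xi>1$, both evaluated at $\delta=\delta_L$.*

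In the braces in (3.2), each penalized signal is charged $1$. A signal retained on independent evidence would be charged $0$. A signal retained on the same data is charged $2\kappa\bar\xi$.

The reason is that a high score indicates a column that happens to be aligned with the other signals. Such a column is one that the Lasso handles easily. Retention takes these columns out of the penalty and leaves the less favorable ones in it.

### 3.4. Retention with a High Threshold

As $\gamma\to\infty$, the proportion of noises among the variables above the threshold tends to zero. One would expect retention to be safest in this limit. From here on, $M$ is evaluated at $\delta=\delta_L$, and $\kappa_0=EM/\mu^2$.

**Theorem 4.** *Fix $\alpha\in(0,1)$ and $\omega\ge0$ with $\omega\ne1$. Suppose that $\bar\xi\to\ell\in[0,\infty]$ as $\gamma\to\infty$. For all sufficiently large $\gamma$, the weighting $w_{\gamma,\omega}$ helps if*
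$$(\omega-1)(2\kappa_0\ell-1-\omega)>0,$$
*and hurts if this quantity is negative.*

*If $B$ is bounded, then $\ell=\infty$. In that case, for all sufficiently large $\gamma$, every fixed $\omega<1$ hurts, clean retention hurts, and every fixed $\omega>1$ helps.*

*With an independent sample and any $B$, for all sufficiently large $\gamma$, every fixed $\omega<1$ helps and every fixed $\omega>1$ hurts.*

For bounded magnitudes, reusing the data thus reverses the correct direction of reweighting at every sparsity level. One convex program, with a doubled penalty on the strongest marginal predictors, passes the Donoho–Tanner transition. This includes signals of equal magnitude. The gain tends to zero as $\gamma\to\infty$. Message passing can also pass that transition (Donoho et al., 2013), and we claim no optimality among algorithms.

Exponential tails are a borderline case. If $M$ is exponential with mean $m$, then
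$$mE\phi(\gamma-M)=E\bar\Phi(\gamma-M)-\bar\Phi(\gamma).$$
By (A8) below, $\ell=1/m$, so $2\kappa_0\ell=2\alpha/\delta_L$. RAR with a high threshold then helps if the Lasso needs more than two observations per signal, and hurts if it needs fewer.

### 3.5. Connections to Screening and the Adaptive Lasso

Screening at a fixed score threshold discards a positive fraction of the signals, so it always fails in our regime. Adaptive weights such as $(c+x)^{-\nu}$, with $c,\nu>0$, satisfy Condition 4. We next decide when any decreasing rule can improve on the Lasso. With $\mathrm{corr}(Z,\xi)=\kappa_0\tau$, let
$$D(\gamma)=E(1-\kappa_0\xi;\ |M+\xi|>\gamma)-\frac{E\{(|Z|-\tau)_+;\ |\xi|>\gamma\}}{\psi_1(\tau)}.$$

**Theorem 5.** *Some nonincreasing weighting helps if and only if $D(\gamma)>0$ for some $\gamma>0$. For such a $\gamma$, the weighting $w_{\gamma,\omega}$ helps when $\omega$ is slightly less than one. Moreover:*

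*(a) Such a $\gamma$ exists if $\delta_L/\alpha>(EB)^2(2+\tau^2)$. This holds for every $B$ when $\alpha\le0.07$, and for every $\alpha$ when $(EB)^2\le1/2$.*

*(b) If $B\equiv1$ and $\delta_L\le2\alpha\log2$, then every nonincreasing weighting that is not almost everywhere constant hurts. The inequality holds when $\alpha\ge0.7$.*

Part (a) shows that a mild reduction of the penalty, at a suitable threshold, is useful for sparse or heterogeneous signals. In the setting of part (b), RAR at every threshold and every bounded adaptive Lasso lose to the ordinary Lasso.

## 4. Numerical Illustration

For signals of equal magnitude, the quantities in Corollary 1 have closed forms:
$$q=\bar\Phi(\gamma-\mu)+\bar\Phi(\gamma+\mu),\qquad2\kappa\bar\xi=\frac{2(1-q)\{\phi(\gamma-\mu)-\phi(\gamma+\mu)\}}{\mu q}.$$
Table 1 evaluates them at two points of the Lasso transition. The entries are values of these formulas, not simulation results.

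*Table 1. The charge $2\kappa\bar\xi$ per correctly retained signal, with the retained fraction $q$ in parentheses. A charge above one means that clean retention hurts.*

| $\delta_L/\alpha$ | $\gamma=1$ | $\gamma=2$ | $\gamma=3$ | $\gamma=4$ |
|---|---|---|---|---|
| 2 ($\alpha\approx0.35$) | 0.24 (0.67) | 1.22 (0.28) | 2.68 (0.056) | 4.08 (0.005) |
| 4 ($\alpha\approx0.05$) | 0.04 (0.84) | 0.40 (0.50) | 1.28 (0.16) | 2.32 (0.023) |

The reversal does not require extreme thresholds. In both rows, clean retention already hurts at $\gamma=3$.

## 5. Discussion

Containment of the retention set in $S$ does not guarantee an improvement over the Lasso. It also matters how the set was chosen. This does not contradict the theorems of Weng et al. (2019). They give sufficient conditions for sign consistency under a scaling with $s/n\to0$, whereas our comparisons concern proportional growth.

Theorem 1 covers correlated designs, but we have evaluated it only for $\Sigma=I$. The exact risk at a fixed signal-to-noise ratio, and the effect of the redemption step of Weng et al. (2019), remain open.

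## Supplement: Proofs

We use two published results. In both, $\mathbf Z\sim N(0,I_p)$.

**Fact 1** (Amelunxen et al., 2014, Theorem 7.1). Let $\mathcal C\subset\mathbb R^p$ be a closed convex cone, and let $d_{\mathcal C}=E\|\Pi_{\mathcal C}\mathbf Z\|^2$, where $\Pi_{\mathcal C}$ is the projection onto $\mathcal C$. Let $L$ be a uniformly random subspace of codimension $m$, and let $x>0$. If $m\ge d_{\mathcal C}+x$, then
$$P(\mathcal C\cap L\ne\{0\})\le4\exp[-x^2/\{8(d_{\mathcal C}+x)\}].$$
If $m\le d_{\mathcal C}-x$, the same bound holds for $P(\mathcal C\cap L=\{0\})$.

**Fact 2** (Gordon, 1988, with Gaussian concentration). Let $T$ be a closed subset of the unit sphere, and let $G$ be an $m\times p$ standard Gaussian matrix. For $r>0$, with probability at least $1-e^{-r^2/2}$,
$$\min_{x\in T}\|Gx\|\ge\sqrt{m-1}-E\max_{x\in T}\mathbf Z^Tx-r.$$

Write $f'(h)=\max_{y\in\partial f}y^Th$. Then $f(\beta+h)\ge f(\beta)+f'(h)$, with equality for small $h$.

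*Proof of Theorem 1.* The change of variables $b\mapsto\Sigma^{1/2}b$ makes the design standard Gaussian. It multiplies both $\partial f$ and $g$ by $\Sigma^{-1/2}$, and the argument below uses only that $f$ is a polyhedral seminorm. We may therefore take $\Sigma=I$.

Let $v=\beta/\|\beta\|$, $Q=I-vv^T$ and $\chi=\|Xv\|$. Since $XQ$ is independent of $Xv$, we can write $X=Xvv^T+X'Q$, with $X'$ standard Gaussian and independent of $Y$. Choose an orthogonal matrix $O$, depending only on $Y$, whose first row is $Y^T/\|Y\|$. Denote the first row of $OX'$ by $\boldsymbol\xi^T$ and the remaining rows by $G$. Then
$$OX=\begin{pmatrix}g^T\\GQ\end{pmatrix},\qquad g=\chi v+Q\boldsymbol\xi.\tag{A1}$$
Here $\boldsymbol\xi$ and $G$ are standard Gaussian, and $Y,\boldsymbol\xi,G$ are independent. In particular, $G$ is independent of the weights.

Put $a=f(\beta)/\|Y\|$, so that $K=\partial f-ag$. Every $y\in\partial f$ satisfies $y^T\beta=f(\beta)$, and $g^T\beta=\|Y\|$. Hence $K\subset v^\perp$.

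The vector $\beta$ is the unique solution if and only if no nonzero $h\in\ker X$ has $f'(h)\le0$. By (A1), $h\in\ker X$ means that $g^Th=0$ and $GQh=0$. Since $g^Tv=\chi>0$, the map $h\mapsto Qh$ is a bijection from $g^\perp$ to $v^\perp$. For $h\in g^\perp$,
$$f'(h)=\max_{k\in K}k^Th=\max_{k\in K}k^TQh.$$
Uniqueness is therefore equivalent to $\mathcal C\cap\ker G=\{0\}$, where
$$\mathcal C=\{x\in v^\perp:\ k^Tx\le0\text{ for all }k\in K\}.$$

Within $v^\perp$, the cone $\mathcal C$ is polar to the closed cone generated by the polytope $K$. Moreau's decomposition gives
$$\|\Pi_{\mathcal C}\mathbf Z\|^2=\min_{t\ge0}\mathrm{dist}^2(\mathbf Z,tK)-(v^T\mathbf Z)^2.$$
Thus $d_{\mathcal C}=d-1$. Since $\ker G$ is uniformly distributed with codimension $n-1$, Fact 1 completes the proof. $\square$

*Proof of Theorem 2.* We first work with the scores computed from the noiseless response $X\beta$. In Steps I–IV, the symbols $g,w_j,f,a,K,d$ refer to these scores. Step V restores the noise. Constants do not depend on $p$, and statements about random quantities hold with probability tending to one.

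*Step I. The limit of $d/p$.* By (A1),
$$\|g-\boldsymbol\xi-\sqrt n\,v\|=O_P(1),\qquad\chi\ge\sqrt{\delta p}/2,\qquad\|g\|\le2\sqrt p.$$
Let $M_j=\sqrt n|v_j|$. The empirical law of $(M_j,\mathrm{sign}(\beta_j)g_j)$ over $S$ converges in probability, together with its second moments, to the law of $(M,M+\xi)$. The empirical law of $g_j$ over $S^c$ converges in the same sense to that of $\xi$.

The limiting scores have densities, so the discontinuities of $w$ do not affect the limits of averages. In particular,
$$a=(\chi\sqrt n)^{-1}\sum_{j\in S}w_jM_j\to\kappa.$$
Define
$$F_p(t)=\frac1p\mathrm{dist}^2(\mathbf Z,tK)=\frac1p\sum_{j\in S}\{\mathbf Z_j+tag_j-tw_j\mathrm{sign}(\beta_j)\}^2+\frac1p\sum_{j\notin S}(|\mathbf Z_j+tag_j|-tw_j)_+^2.$$
For each $t\ge0$, this converges in probability to
$$F(t)=\alpha E\{Z'+t\kappa(M+\xi)-tw(|M+\xi|)\}^2+(1-\alpha)E\{|Z'+t\kappa\xi|-tw(|\xi|)\}_+^2,$$
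where $Z'$ is standard normal and independent of $(M,\xi)$.

Let $c_0=\alpha E\{w(|M+\xi|)-\kappa(M+\xi)\}^2$. It is positive because $w\ge0$, $\kappa>0$ and $P(M+\xi<0)>0$. We have $F(t)\ge c_0t^2$, and
$$c_0p/2\le\|k\|^2\le Cp\qquad\text{for all }k\in K.\tag{A2}$$
By (A2), $\sqrt{F_p}$ has a bounded Lipschitz constant, and its minimizers stay in a bounded interval. Hence $\min_tF_p(t)\to F_*:=\min_tF(t)$.

On the event (A2), $F_p(t)\le2\|\mathbf Z\|^2/p+2Ct^2$. By uniform integrability,
$$E_{\mathbf Z}F_p(t)\to F(t),\qquad d/p\to F_*\qquad\text{in probability}.\tag{A3}$$

*Step II. Relating $F$ to $J$.* Put $r=(1+\kappa^2t^2)^{1/2}$, $u=t/r$ and $Z=(Z'+t\kappa\xi)/r$. Then $Z$ is standard normal and $\mathrm{corr}(Z,\xi)=\kappa u$. Abbreviate $w=w(|M+\xi|)$. Using $E(MZ)=0$, $E(Mw)=\kappa\mu^2$ and $EM^2=\mu^2$, we obtain
$$E(rZ-tw+t\kappa M)^2=r^2E(Z-uw)^2-t^2\kappa^2\mu^2.$$
Since $\alpha\mu^2=\delta$, it follows that
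$$F(t)-\delta=(1+\kappa^2t^2)\{J(u,\kappa u)-\delta\}.\tag{A4}$$
As $t$ ranges over $[0,\infty)$, $u$ ranges over $[0,1/\kappa)$. Letting $t\to\infty$ and using $F(t)\ge c_0t^2$ gives $J(1/\kappa,1)>\delta$. Therefore $F_*-\delta$ and $\Psi-\delta$ have the same sign.

*Step III. The case $F_*<\delta$.* Fix $0<\eta\le\sqrt\delta/4$, and let $H$ be the set of unit vectors $h$ with
$$f'(h)\le\eta\sqrt p,\qquad|g^Th|\le\eta\sqrt p.$$
For $h\in H$, we have $\chi|v^Th|\le|g^Th|+\|g\|\,\|Qh\|$ and $1\le|v^Th|+\|Qh\|$. These give $\|Qh\|\ge c_1:=\sqrt\delta/10$. Also, for every $k\in K$,
$$k^TQh=k^Th\le(1+a)\eta\sqrt p.$$

Let $t_*$ minimize $F$. For $x=Qh/\|Qh\|$ with $h\in H$,
$$\mathbf Z^Tx\le\mathrm{dist}(\mathbf Z,t_*K)+t_*(1+a)\eta\sqrt p/c_1.$$
By (A3), for small enough $\eta$ the conditional expectation of the right side is at most $(\sqrt\delta-2c_2)\sqrt p$, for some $c_2>0$. Fact 2, applied conditionally on $(Y,g)$, then yields
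$$\|Xh\|\ge\|GQh\|\ge c_1c_2\sqrt p\qquad\text{for all }h\in H.$$

A unit vector outside $H$ satisfies either $f'(h)>\eta\sqrt p$ or $\|Xh\|\ge|g^Th|>\eta\sqrt p$. Every unit vector satisfies $f'(h)\ge-C\sqrt p$. Hence, for some constant $C_1$,
$$f'(h)+C_1\|Xh\|\ge\eta\sqrt p\,\|h\|\qquad\text{for all }h\in\mathbb R^p.\tag{A5}$$

*Step IV. The case $F_*>\delta$.* The row space $L$ of $GQ$ is a uniformly random $(n-1)$-dimensional subspace of $v^\perp$, independent of $(Y,g)$. It can be realized as $v^\perp\cap\ker G'$, where $G'$ is a $(p-n)\times p$ standard Gaussian matrix independent of $(Y,g)$.

Let $T$ be the set of unit vectors in the cone generated by $K$. The projection of $\mathbf Z$ onto this cone has expected squared length $p-d$. Thus
$$E_{\mathbf Z}\max_{x\in T}\mathbf Z^Tx\le\sqrt{p-d}.$$
By (A3) and Fact 2, $\|G'x\|\ge c_3\sqrt p$ on $T$. Since $\|G'\|\le3\sqrt p$, (A2) gives $\mathrm{dist}(k,L)\ge c_4\sqrt p$ for all $k\in K$.

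Take $y\in\partial f$ and $z\in\mathbb R^n$. By (A1), $X^Tz=a'g+l$ for some $a'\in\mathbb R$ and $l\in L$. With $k=y-ag$,
$$y-X^Tz=(k-l)+(a-a')g.$$
Taking the inner product with $v$ shows that $|a-a'|\chi\le\|y-X^Tz\|$. Consequently $\|k-l\|\le(1+\|g\|/\chi)\|y-X^Tz\|$, and
$$\mathrm{dist}(X^Tz,\partial f)\ge c_5\sqrt p\qquad\text{for all }z\in\mathbb R^n.\tag{A6}$$

*Step V. The noisy estimator.* Let $\tilde g$ be the actual scores and $\tilde w$ the actual weights. By Condition 3,
$$\|\tilde g-g\|\le2\|X\|\,\|\varepsilon\|/\|X\beta\|=o_P(\sqrt p).$$
The same order holds for the rescaled marginal regression coefficients. Indeed, centering changes the score vector by $O_P(1)$ in norm, and the centered columns have squared norms $n\{1+o_P(1)\}$ uniformly.

The empirical law of $(g_j,\tilde g_j)$ therefore converges to a law on the diagonal whose marginals have a density. Condition 4 then gives $\|\tilde w-w\|=o_P(\sqrt p)$. Changing the weights changes $f'(h)$ by at most $\|\tilde w-w\|\,\|h\|$, and moves $\partial f$ by at most $\|\tilde w-w\|$ in Hausdorff distance. So (A5) and (A6) hold for the actual penalty, with $\eta$ and $c_5$ halved. We now let $f$ denote that penalty.

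Suppose $\Psi<\delta$, and put $h=\hat\beta(\lambda)-\beta$ for $\lambda>0$. Comparing the objective (2.1) at $\hat\beta(\lambda)$ and at $\beta$, and using (A5), we get
$$\frac{\lambda\eta\sqrt p}2\|h\|\le\Big(\frac{\|\varepsilon\|}n+C_1\lambda\Big)\|Xh\|-\frac{\|Xh\|^2}{2n}\le\frac{\|\varepsilon\|^2}n+C_1^2n\lambda^2.$$
This proves (2.2). If $\sigma=0$, (A5) gives $f'(h)>0$ for nonzero $h\in\ker X$, so $\hat\beta(0)=\beta$.

Suppose instead that $\Psi>\delta$. For any $\lambda\ge0$, optimality provides a $z$ such that $X^Tz$ is a subgradient of $f$ at $\hat\beta(\lambda)$. If $\hat\beta(\lambda)$ is zero or has the wrong sign on exactly $N$ signals, then $\mathrm{dist}(X^Tz,\partial f)\le C\sqrt N$. By (A6), $N\ge cs$.

No step requires the weight functions on $S$ and $S^c$ to coincide. $\square$

*Proof of Proposition 1.* Condition on the independent sample, and repeat the preceding proof with $K=\partial f$, $a=0$, $Q=I$ and $G=X$. The limit in Step I is $F(t)=J(t,0)$, so Step II is unnecessary. In Step III, omit the constraint on $g^Th$. In Step IV, take $L$ to be the row space of $X$, realized as $\ker G'$. $\square$

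*Proof of Theorem 3.* Up to a null set,
$$w(x)=w(0+)-\int1\{x>\gamma\}\,\nu(d\gamma)\tag{A7}$$
for a finite nonzero measure $\nu$ on $(0,\infty)$. Direct integration gives
$$q\bar\xi=E\{\phi(\gamma-M)-\phi(\gamma+M)\}>0,\qquad q=E\{\bar\Phi(\gamma-M)+\bar\Phi(\gamma+M)\}.\tag{A8}$$
Hence $E\{\xi w(|M+\xi|)\}<0$. The first expectation in (2.4) equals
$$1-2u\rho E\{\xi w(|M+\xi|)\}+u^2Ew^2(|M+\xi|).$$
For $u,\rho>0$, it is therefore strictly larger than at $\rho=0$.

For the second expectation, write
$$\{|Z|-uw(|\xi|)\}_+^2=2\int_0^\infty(|Z|-c)_+\,1\{uw(|\xi|)\le c\}\,dc.$$
Both $E\{(|Z|-c)_+\mid\xi\}$ and the indicator are nondecreasing functions of $|\xi|$, so their covariance is nonnegative. The second expectation is thus at least its value at $\rho=0$.

It follows that $J(u,\kappa u)>J(u,0)\ge\Psi^0$ for $0<u\le1/\kappa$. Finally, $J(0,0)=1>\Psi^0$, because $J(\cdot,0)$ has a negative right derivative at zero. The minimum in (3.1) is attained, so $\Psi>\Psi^0$. $\square$

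*Proof of Corollary 1 and Theorem 4.* For $w=w_{\gamma,\omega}$, expanding (2.4) and using $E(Z\mid\xi,B)=\kappa u\xi$ gives
$$J(u,\kappa u)=J_L(u)-\alpha u^2q(\omega-1)(2\kappa\bar\xi-1-\omega)+N(u),\tag{A9}$$
where
$$N(u)=(1-\alpha)E\{(|Z|-\omega u)_+^2-(|Z|-u)_+^2;\ |\xi|>\gamma\}.$$
For clean retention, $\omega=0$ and the term $N(u)$ is absent. This is (3.2).

Now set $\delta=\delta_L$. By (2.3), $\kappa_0\tau\le\tau/\mu<1$. Clean retention has $\kappa\le\kappa_0$, so $u=\tau$ is admissible in (3.1). This shows that it helps when $2\kappa\bar\xi<1$. When $2\kappa\bar\xi>1$, we have $J(u,\kappa u)>J_L(u)\ge\delta_L$ for $u>0$, and $J(0,0)=1>\delta_L$. This proves Corollary 1.

Let $\gamma\to\infty$, so that $\kappa\to\kappa_0$. Choose $m>0$ with $P(M\ge m)>0$. Then $q\ge P(M\ge m)\bar\Phi(\gamma-m)$, and hence $\gamma\phi(\gamma)=o(q)$. For $\gamma\ge1$, uniformly in $u$,
$$|N(u)|\le E(Z^2;|\xi|>\gamma)\le E(\xi^2;|\xi|>\gamma)=o(q).$$

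If $(\omega-1)(2\kappa_0\ell-1-\omega)>0$, then $u=\tau$ is admissible for large $\gamma$, and (A9) gives $\Psi<\delta_L$. If this product is negative, (A9) gives
$$J(u,\kappa u)\ge\begin{cases}\delta_L+cq-o(q),&u\ge\tau/2,\\J_L(\tau/2)-o(1),&u\le\tau/2,\end{cases}$$
for some $c>0$. Both bounds exceed $\delta_L$ for large $\gamma$, so $\Psi>\delta_L$.

For an independent sample, (A9) holds with $\kappa=0$, and the same argument applies.

Finally, suppose that $M\le\bar M$. The inequality $\phi(x)\ge x\bar\Phi(x)$ and (A8) give, for $\gamma>\bar M$,
$$q\bar\xi\ge(\gamma-\bar M)\,q/2-\phi(\gamma).$$
Thus $\bar\xi\to\infty$. The statement about clean retention follows from Corollary 1. $\square$

*Proof of Theorem 5.* Set $\delta=\delta_L$. For a bounded function $W\ge0$, let $a(W)=E\{MW(|M+\xi|)\}/\mu^2$ and
$$\mathcal F(W)=\alpha E\{Z'+a(W)(M+\xi)-W(|M+\xi|)\}^2+(1-\alpha)E\{|Z'+a(W)\xi|-W(|\xi|)\}_+^2.$$
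Then $F(t)=\mathcal F(tw)$. Since $a(W)$ is linear, $\mathcal F$ is convex.

Put $\rho=\kappa_0\tau$, $r=(1-\rho^2)^{-1/2}$ and $W_0\equiv r\tau$. Write $a=a(W_0)=r\rho$ and $Z=(Z'+a\xi)/r$. By (A4), $\mathcal F(W_0)=\delta_L$. Half the derivative of $\mathcal F$ at $W_0$ in a bounded direction $h$ is
$$a(h)A+\alpha E\{(r\tau-a\xi-aM)h(|M+\xi|)\}-(1-\alpha)rE\{(|Z|-\tau)_+h(|\xi|)\},$$
where
$$A=\alpha(a\mu^2+a-r\tau EM)+(1-\alpha)aE\{|Z|(|Z|-\tau)_+\}.$$
Since $r\tau EM=a\mu^2$, (2.3) gives $A=a\delta_L$. The term $a(h)A$ therefore cancels $-\alpha aE\{Mh(|M+\xi|)\}$. The derivative equals $2r\alpha\tau\mathcal L(h)$, where
$$\mathcal L(h)=E\{(1-\kappa_0\xi)h(|M+\xi|)\}-E\{(|Z|-\tau)_+h(|\xi|)\}/\psi_1(\tau).$$
Note that $\mathcal L(1)=0$ and $\mathcal L(1\{x>\gamma\})=D(\gamma)$.

If $D(\gamma)>0$, then $\mathcal F(r\tau w_{\gamma,\omega})<\delta_L$ for $\omega$ slightly below one. This weighting helps, by Step II. Conversely, for nonincreasing $w$, convexity and (A7) give
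$$F(t)\ge\delta_L-2r\alpha\tau t\int D(\gamma)\,\nu(d\gamma).\tag{A10}$$
So no such $w$ helps if $D\le0$ everywhere. This proves the equivalence.

(a) Gaussian integration by parts gives $E\{(Z^2-1)(|Z|-\tau)_+\}=2\phi(\tau)$. By Fubini's theorem and (2.3),
$$\int_0^\infty2\gamma D(\gamma)\,d\gamma=\mathcal L(x^2)=(\mu^2+1-2\kappa_0EM)-(1+\rho^2\mu^2)=\mu^2-(EB)^2(2+\tau^2).$$
This proves the first claim. The case $(EB)^2\le1/2$ follows from $\mu^2>1+\tau^2$.

Since $(EB)^2\le1$, by (2.3) it remains to show that $\tau\psi_2>\psi_1$ when $\alpha\le0.07$. Here the $\psi_k$ are evaluated at $\tau$. The function $\psi_1(u)/u$ is decreasing and exceeds $0.08$ at $u=\sqrt{3/2}$. Hence $\alpha\le0.07$ implies $\tau^2>3/2$.

Integration by parts gives $\psi_3=2\psi_1-\tau\psi_2$ and $\psi_4=3\psi_2-\tau\psi_3$. The Cauchy–Schwarz inequality $\psi_3^2\le\psi_2\psi_4$ shows that $y=\psi_3/\psi_2$ satisfies $y^2+\tau y\le3$. Thus $y<\tau$, and $2\psi_1=(y+\tau)\psi_2<2\tau\psi_2$.

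(b) Now $M=\mu$ and $\kappa_0=1/\mu$. The covariance argument in the proof of Theorem 3 gives
$$E\{(|Z|-\tau)_+;|\xi|\le\gamma\}\le\psi_1(\tau)P(|\xi|\le\gamma).$$
Consequently,
$$-D(\gamma)=\mathcal L(1\{x\le\gamma\})\ge2\int_0^\gamma\{R(x)-1\}\phi(x)\,dx,$$
where
$$R(x)=e^{-\mu^2/2}\{2\cosh(\mu x)-(x/\mu)\sinh(\mu x)\}.$$
The integral over $(0,\infty)$ is zero, because $E(1-\xi/\mu)=1$.

The derivative $R'(x)$ has the sign of $(2\mu-1/\mu)\tanh(\mu x)-x$. This function is concave, vanishes at zero, and has initial slope $2\mu^2-2>0$. Hence $R$ first increases and then decreases to $-\infty$.

If $\mu^2\le2\log2$, then $R(0)\ge1$. So $R-1$ changes sign exactly once, from positive to negative, and $D(\gamma)<0$ for all $\gamma>0$. If $w$ is not almost everywhere constant, (A10) gives $F(t)>\delta_L$ for $t>0$. Also $F(0)=1>\delta_L$. By Step II, $w$ hurts.

Finally, $\psi_1(u)/u<2.3$ at $u=1/4$, so $\alpha\ge0.7$ implies $\tau<1/4$. By (2.3),
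$$\mu^{-2}=\int_0^\infty xe^{-\tau x-x^2/2}\,dx.$$
Thus $\mu^2$ increases with $\tau$. Its value at $\tau=1/4$ is less than $1.36<2\log2$. $\square$
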